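# Tracking Experts without a Fixed Cost per Switch: Unconditional Regret Bounds via Renewable Safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best of $K$ models changes during $T$ rounds, standard tuning-free guarantees charge order $\log(KT)$ per change, however well the losses are predicted. Takemura, Matsuno and Sakuma avoid this charge with large learning rates, assuming that their algorithm has not excluded the rates it needs. We replace exclusion by renewable budgets and obtain an unconditional bound. The charge for an interval becomes the sum of its $O(\log(KT))$ largest prediction errors, and the comparator-dependent second-order term is unchanged. On an explicit instance, our regret is $O(\log T)$ while theirs is $\Omega(T/\log T)$. We also sharpen their worst-case bound for path-length $V$ and squared error $Q$, replacing $V\log(KT)$ by $V\log(K+KT/(Q+V))+\log T$. A matching lower bound shows that this rate is minimax optimal for $\log T\lesssim V\lesssim T/\log K$.

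## 1 Introduction

A predictor deployed on a data stream rarely stays the best one for long. Online model selection responds by maintaining several candidates and moving weight among them as losses arrive. Forecasts of these losses are often available, and a good selector should react at once when the forecasts are reliable.

The reference guarantee is that of MsMwC, due to Chen, Luo and Wei [1]. Suppose that the comparator is constant on each of $S$ intervals, with squared prediction error $Q_s$ on interval $s$. MsMwC has regret
$$O\Big(S\log(KT)+\sum_{s}\sqrt{Q_s\log(KT)}\Big).\tag{1}$$
The first term is the cost of adaptation lag, and it remains even when all forecasts are exact.

Takemura, Matsuno and Sakuma [2] attack this term with learning rates as large as $\Theta(T)$, excluding a rate once it has accumulated too much penalty. Their unconditional guarantee is still (1). They replace $S\log(KT)$ by $\log T$ only if the best rate for every interval survives. This assumption concerns the run of their algorithm, and we show that $O(\log T)$ misleading rounds can break it for the rest of the stream.

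Other approaches leave the same gap. Clipping techniques [1, 3] adapt to the largest error of the whole stream, so one outlier restores the full charge. Moulin et al. [4] and Shibukawa and Ito [5] remove maximum-loss terms against a fixed comparator. In online convex optimization, the interval dynamic regret bound of Xie et al. [6] keeps a term linear in the path-length. The bounds of Mhaisen and Iosifidis [7] vanish under exact forecasts, but they couple the path-length with the error accumulated over all coordinates and rounds.

We propose a safeguard under which a large learning rate can always be used again, at a price. For every input and every partition, it guarantees
$$O\Big(1+\sum_s E_s+\sum_s\sqrt{Q_s\log(KT)}\Big),$$
where $E_s$ is the sum of the $O(\log(KT))$ largest underestimation errors inside interval $s$. This implies (1). An inaccurate round adds at most a constant to $\sum_sE_s$, however many switches follow it. The same algorithm also satisfies a bound that ignores the errors of experts the comparator never uses.

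We then turn to the worst case. Pasteris et al. [8] showed that $\log T$ can be removed from switching bounds that depend only on interval lengths. We identify the correct logarithm for the second-order path-length bound of [2], with upper and lower bounds that match once the path-length is at least logarithmic in $T$.

## 2 Preliminaries

Let $K,T\ge2$, let $\Delta_K$ be the probability simplex on $[K]$, and let $\log$ denote the natural logarithm. Write $d(x,y)=x\log(x/y)-x+y\ge0$. Our $O$-notation hides only absolute constants.

We use the protocol of [2]. In round $t$, the learner sees a prediction $m_t\in[0,1]^K$, plays $p_t\in\Delta_K$, and observes $\ell_t\in[0,1]^K$. The prediction error is $r_t=\ell_t-m_t$. The dynamic regret against $u_1,\dots,u_T\in\Delta_K$ is
$$R_T=\sum_{t=1}^T\langle\ell_t,p_t-u_t\rangle .$$
For an interval $I=\{t_1,\dots,t_2\}$, define
$$V_I=1+\sum_{t=t_1+1}^{t_2}\|u_t-u_{t-1}\|_1,\qquad Q_I=\sum_{t\in I}\sum_iu_t(i)r_t(i)^2 .$$
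For a partition of $[T]$ into consecutive intervals $I_1,\dots,I_S$, we abbreviate these to $V_s$ and $Q_s$. Switching regret is the case where every $V_s=1$, and $V_{[T]}$ is the path-length used in [2].

For $G\subseteq[K]$, let $b^G_t=\max_{i\in G}\max\{r_t(i),0\}$. Let $E^G_n(I)$ be the sum of the $\lceil n\rceil$ largest values of $b_t^G$ over $t\in I$, or of all of them if there are fewer. We omit $G$ when $G=[K]$. For integer $n$,
$$E_n^G(I)\le\min\Big\{n\max_{t\in I}b_t^G,\ \ \sum_{t\in I}b_t^G,\ \ \Big(n\sum_{t\in I}(b_t^G)^2\Big)^{1/2}\Big\}.\tag{2}$$

For comparison, we recall the algorithm of [2]. It uses the rates $\eta(j)=2^j/(16T)$ for $1\le j\le M_0=\lceil\log_2T^2\rceil$, the floor $\varepsilon_0=1/(KM_0T^3)$, and the initial distribution $w'_1(i,j)\propto\eta(j)^2$. Layer $j$ is *active* in round $t$ if its penalty
$$\sum_{\tau<t}\sum_i\mathbf 1[32\eta(j)|r_\tau(i)|>1]\,w_\tau(i,j)\,r_\tau(i)\tag{3}$$
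is at most 1. Inactive weights equal $\varepsilon_0$. On active layers, the KKT conditions of its two mirror descent steps give
$$\begin{aligned}w_t(i,j)&=\max\big\{\varepsilon_0,\ w'_t(i,j)\,e^{\eta(j)(\nu_t-m_t(i))}\big\},\\ w'_{t+1}(i,j)&=\max\big\{\varepsilon_0,\ w'_t(i,j)\,e^{\eta(j)(\nu'_t-\ell_t(i)-32\eta(j)r_t(i)^2)}\big\},\end{aligned}\tag{4}$$
where the scalars $\nu_t,\nu'_t$ make each total mass equal to one. It plays $p_t(i)\propto\sum_{j\text{ active}}w_t(i,j)$.

## 3 Proposed Algorithm

Set
$$M=\lceil\log_2(KT^2)\rceil,\qquad\Lambda=\lceil5\log(KT)\rceil,\qquad\varepsilon=e^{-\Lambda}.$$
For integers $|j|\le M$, define the tolerance $\theta_j=2^{-j}$ and the learning rate $\eta_j=1/(2\theta_j)$. A *group* is one of the sets $[K],\{1\},\dots,\{K\}$. A *virtual expert* is a triple $v=(G,i,j)$ with $G$ a group, $i\in G$ and $|j|\le M$.

For a distribution $w$ on virtual experts and $k\in[M]$, define the *load* and the *error slice*
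$$y_w(G,k)=\sum_{i\in G}\sum_{j\ge k}w(G,i,j),\qquad h_k(r)=\min\{r,2\theta_k\}-\min\{r,\theta_k\}.$$
The function $h_k$ is nondecreasing, and $0\le h_k(r)\le\theta_k\mathbf 1[r>\theta_k]$. For $r\le1$,
$$r=\min\{r,\theta_j\}+\sum_{k=1}^jh_k(r),\tag{5}$$
where the sum is empty if $j\le0$.

> **Algorithm 1: Optimistic Updates with Renewable Safeguards**
>
> Set $w'_1(v)=\varepsilon$ for all $v$. For $k\in[M]$, set the budgets $c_1([K],k)=1$ and $c_1(\{i\},k)=1/K$.
>
> For $t=1,\dots,T$:
>
> 1. Given $m_t$, let $w_t$ be the distribution $w$ on virtual experts that minimizes
> $$\sum_{v=(G,i,j)}\Big(m_t(i)w(v)+\frac{d(w(v),w'_t(v))}{\eta_j}\Big)+\sum_{G,k}\frac{d\big(\max\{y_w(G,k),c_t(G,k)\},\,c_t(G,k)\big)}{\eta_k}.$$
> 2. Play $p_t(i)=\sum_{G\ni i}\sum_jw_t(G,i,j)$ and observe $\ell_t$.
> 3. For each $v=(G,i,j)$, set $w'_{t+1}(v)=w_t(v)\big(1-\eta_j\min\{r_t(i),\theta_j\}\big)+\varepsilon$.
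> 4. With $x_t(G,k)=\max\{y_{w_t}(G,k),c_t(G,k)\}$, set
> $$c_{t+1}(G,k)=\max\Big\{\varepsilon,\ x_t(G,k)-\eta_k\sum_{i\in G}\sum_{j\ge k}w_t(G,i,j)\,h_k(r_t(i))\Big\}.$$

We take from [2] the use of very large rates in a single layer, monitored after the fact. Our safeguard differs in three respects.

First, an error is divided by magnitude. By (5), a virtual expert absorbs the part within its tolerance, and each remaining slice is charged to the budget of that size.

Second, a budget may be exceeded. Doing so adds the *price*
$$\mu_t(G,k)=\frac1{\eta_k}\log\frac{x_t(G,k)}{c_t(G,k)}\ge0$$
to the predicted loss of every virtual expert that loads it. The budget then grows to the new load. It is therefore rebuilt whenever the predicted advantage of fast learning justifies the price.

Third, each expert has private budgets in addition to the shared ones. Errors of other experts cannot deplete them.

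Several components are borrowed. Entropy weighted by inverse learning rates comes from [9, 1]. Step 3 is the Prod update [10], with a floor in the manner of Fixed Share [11]. Regularizing nested sums of weights is reminiscent of the multiscale entropy of [12].

Step 1 is a convex program in $O(KM)$ variables, and it reduces to two nested bisections. For a fixed group, its solution has the form $w'_t(G,i,j)e^{\eta_j(\xi_j-m_t(i))}$, where $\xi_{k-1}=\xi_k+\mu_t(G,k)$ and $\xi_j=\xi_0$ for $j\le0$; see (6). Given $\xi_M$, one backward pass computes $\xi_0$ and the mass of the group, both increasing in $\xi_M$. It remains to find the common value of $\xi_0$ at which the total mass is one. Our analysis assumes exact minimizers.

## 4 Regret Analysis

Complete proofs are in Appendix A. The starting point is a lemma in which every learning rate is available on every interval.

**Lemma 1.** *Fix any partition $I_1,\dots,I_S$, groups $G_s$ and indices $|j_s|\le M$. If $u_t$ is supported on $G_s$ for $t\in I_s$, then Algorithm 1 satisfies*
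$$R_T\le5+\sum_{s=1}^S\Big(\frac{2\Lambda V_s}{\eta_{j_s}}+\eta_{j_s}Q_s+\sum_{t\in I_s}\sum_{k=1}^{j_s}\mu_t(G_s,k)\Big).$$

*Proof sketch.* Let $\lambda_t$ be the multiplier of the simplex constraint in Step 1. Take as a potential the sum of all weights and budgets, each divided by its rate. By (5), the learner's loss exceeds $\lambda_t$ by at most the decrease of this potential, up to the floors. Comparing $\lambda_t$ with the loss of one virtual expert gives a telescoping logarithm, a squared error, and the prices that this virtual expert faces. ∎

Paying a price raises the logarithm of a budget, and only an observed error lowers it. Prices can therefore be charged to errors, which yields the main result.

**Theorem 2 (Unconditional Switching and Path-Length Regret).** *For every input, every comparator sequence and every partition, Algorithm 1 satisfies*
$$R_T\le37+\sum_{s=1}^S\Big(9\sqrt{\Lambda V_sQ_s}+12\,E_{\Lambda V_s}(I_s)\Big).$$

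Since $E_n\le\lceil n\rceil$, the case $V_s=1$ implies the switching bound [2, Theorem 2], and the case $S=1$ implies the path-length bound [2, Theorem 4]. By (2), the switching regret is also always
$$O\Big(1+\sum_s\sqrt{\log(KT)\sum\nolimits_{t\in I_s}\|r_t\|_\infty^2}\Big),$$
with no term proportional to $S$. The benign rate of [2] now follows from conditions on the data alone.

**Corollary 3 (Switching Regret for Benign Data).** *Let the comparator be constant on each $I_s$. Suppose that, after deleting $F$ rounds in total, each interval satisfies either $\sum_tb_t^2=O(Q_s)$ or $\max_tb_t=O(\sqrt{Q_s/\Lambda})$. Then*
$$R_T=O\Big(1+F+\sum_s\sqrt{Q_s\log(KT)}\Big).$$

*Proof.* The deleted rounds contribute at most $F$ to $\sum_sE_\Lambda(I_s)$. Apply (2) to the others. ∎

**Remark 1 (Relation to the conditional bound of [2]).** Theorem 3 of [2] assumes that, on each interval, a rate of order $\sqrt{\Lambda/Q_s}$ stays active. This can happen outside the conditions of Corollary 3, for example when large errors fall on experts of negligible weight. Appendix A.6 shows that the two safeguards can be combined. The combination satisfies that conditional theorem for its own active sets, and it satisfies Theorems 2 and 4 here up to an additive $O(\log T)$. Its active sets need not equal those of the algorithm of [2].

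The private budgets handle noisy but irrelevant experts without any condition on the run.

**Theorem 4 (Dependence on the Comparator's Experts Only).** *Let the comparator play expert $i_s$ on $I_s$, using $n$ distinct experts in total. Let $J_s$ consist of the rounds between the previous interval of $i_s$ and $I_s$, or of all rounds before $I_s$ if there is no such interval. Then Algorithm 1 satisfies*
$$R_T\le37+2n\log K+\sum_{s=1}^S\Big(21\sqrt{\Lambda Q_s}+4E^{\{i_s\}}_\Lambda(J_s)\Big).$$

Thus the overhead for returning to an expert depends only on its own errors since it was last used.

We next improve the worst-case logarithm. The *augmented algorithm* is Algorithm 1 run with $O(\log^2T)$ extra experts, each a mixture of the original ones (Appendix A.3). It retains Theorems 2 and 4, with $K$ replaced by $K+O(\log^2T)$ inside logarithms.

**Theorem 5 (Path-Length Regret for the Worst Case).** *Simultaneously for all comparators and all $V\ge V_{[T]}$ and $Q\in[Q_{[T]},T]$, the augmented algorithm satisfies*
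$$R_T=O\big(\sqrt{AQ}+A\big),\qquad A=V\log\Big(K+\frac{KT}{Q+V}\Big)+\log T .$$

Theorem 4 of [2] has the same form with $A=V\log(KT)$. For example, when $Q=\Theta(T)$ and $V\ge\log T$, our $A$ is $O(V\log K)$. The following lower bounds limit further improvement.

**Theorem 6 (Lower Bounds).** *The following hold for every algorithm, in expectation if it is randomized.*

*(a) Let $S\ge1$ be an integer, $T\ge S\log_2K$, $Q\in[0,T]$ and $\Gamma=\log(K+KT/(Q+S))$. There are an input and a comparator with at most $2S$ switches and $Q_{[T]}\le Q$ such that*
$$R_T=\Omega\big(\sqrt{SQ\Gamma}+S\Gamma\big).$$

*(b) Fix any partition and any $\beta_1,\dots,\beta_T\in[0,1]$. Let $B_s$ be the sum of the $\lfloor\log_2K\rfloor$ largest $\beta_t$ in $I_s$, or of all of them if there are fewer. There are an input with $\|r_t\|_\infty\le\beta_t$ and a comparator with all $V_s=1$ and $Q_s=0$ such that $R_T\ge\frac12\sum_sB_s$.*

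The comparator in (a) has path-length at most $4S+1$. Hence (a) matches Theorem 5 whenever $S\Gamma\ge\log T$, and in particular when $S\ge\log T$. At $Q=0$, it shows that no algorithm attains the benign rate of [2] on all inputs. Part (b) shows that, when $T\le K^{O(1)}$, the term $\sum_sE_\Lambda(I_s)$ has the right order for every profile of error magnitudes.

Finally, a sharper analysis of the algorithm of [2] could not give Theorem 2.

**Theorem 7 (Separation from Exclusion).** *For $K=2$ and all large $T$, there are an input and a comparator for which the algorithm of [2] has regret $\Omega(T/\log T)$ and Algorithm 1 has regret $O(\log T)$.*

*Proof sketch.* We play the misleading instance of [2, Theorem 5] for $O(\log T)$ rounds, which excludes every rate above order $\log T$. Afterwards the predictions are exact, and the better expert alternates with a gap of order $1/\log T$. The surviving rates are too small to follow it. ∎

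## 5 Conclusion

Renewable budgets replace the fixed cost of a switch by a cost determined by local prediction errors, on every input. With auxiliary experts, the method also attains the minimax second-order path-length rate once the path-length is at least logarithmic. Our results are theoretical and concern a fixed pool, bounded losses and a known horizon. Changing pools and empirical performance remain to be studied.

## References

1. L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT 2021.
2. K. Takemura, R. Matsuno, K. Sakuma. Agile online model selection: Resolving adaptation lag via safeguarded large learning rates. KDD 2026. arXiv:2605.26919.
3. A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT 2019.
4. A. Moulin, E. Esposito, D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.
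5. Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.
6. Y.-F. Xie, S. Wang, P. Zhao, Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831.
7. N. Mhaisen, G. Iosifidis. On the dynamic regret of following the regularized leader: Optimism with history pruning. arXiv:2505.22899.
8. S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. NeurIPS 2024.
9. S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC 2017.
10. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
11. M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
12. S. Bubeck, M. Cohen, J. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA 2019.
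13. N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). NeurIPS 2012.
14. N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. COLT 2012.

## A Missing Proofs

### A.1 Proof of Lemma 1

**Ranges.** We have $-\eta_M\le\eta_j\min\{r_t(i),\theta_j\}\le1/2$ and $\eta_M\le KT^2$. Hence $\varepsilon\le w'_t(v)\le2+KT^2\le1/\varepsilon$, so $|\log w'_t(v)|\le\Lambda$. By induction, $\varepsilon\le c_t\le x_t\le1$. Since $\eta_kh_k\le1/2$, the second argument of the maximum in Step 4 is nonnegative.

**Optimality condition.** The map $y\mapsto d(\max\{y,c\},c)$ is convex and continuously differentiable, with derivative $\log(\max\{y,c\}/c)$. The derivative of $d(\cdot,w'_t(v))$ tends to $-\infty$ at zero, so $w_t$ has full support. Thus there is a scalar $\lambda_t$ such that, for every $v=(G,i,j)$,
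$$\lambda_t=m_t(i)+\frac1{\eta_j}\log\frac{w_t(v)}{w'_t(v)}+\sum_{k=1}^j\mu_t(G,k).\tag{6}$$

**The learner's loss.** Define
$$\Phi_t=\sum_v\frac{w'_t(v)}{\eta_j}+\sum_{G,k}\frac{c_t(G,k)}{\eta_k},\qquad\Psi_t=\sum_v\frac{w_t(v)}{\eta_j}+\sum_{G,k}\frac{x_t(G,k)}{\eta_k},$$
and let $\Sigma=\sum_v1/\eta_j+\sum_{G,k}1/\eta_k$.

Average (6) under $w_t$. The prices contribute $\sum_{G,k}y_{w_t}\mu_t$. This equals $\sum_{G,k}x_t\mu_t$, because $\mu_t>0$ implies $x_t=y_{w_t}$. Applying $a\log(a/b)\ge a-b$ to every term gives
$$\lambda_t\ge\langle m_t,p_t\rangle+\Psi_t-\Phi_t .$$
Steps 3 and 4, together with (5), give
$$\Phi_{t+1}\le\Psi_t-\langle r_t,p_t\rangle+\varepsilon\Sigma .$$
Combining the two inequalities,
$$\langle\ell_t,p_t\rangle\le\lambda_t+\Phi_t-\Phi_{t+1}+\varepsilon\Sigma.\tag{7}$$

There are $2K$ virtual experts for each $j$, so $\Sigma\le8K2^M+2(K+1)\le17K^2T^2$. As $\varepsilon\le(KT)^{-5}$, we get $(T+1)\varepsilon\Sigma\le1$. Moreover, $\Phi_{T+1}\ge0$ and $\Phi_1\le\varepsilon\Sigma+2\sum_{k\ge1}2\theta_k=\varepsilon\Sigma+4$. Summing (7) yields
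$$\sum_t\langle\ell_t,p_t\rangle\le5+\sum_t\lambda_t.\tag{8}$$

**The comparator's loss.** Fix $v=(G,i,j)$ and put $\bar r=\min\{r_t(i),\theta_j\}$. Since $-\log(1-z)\le z+z^2$ for $z\le1/2$,
$$\frac1{\eta_j}\log\frac{w_t(v)}{w'_{t+1}(v)}\le\bar r+\eta_j\bar r^2\le r_t(i)+\eta_jr_t(i)^2.\tag{9}$$
Write $f_t(i)=\log w'_t(G,i,j)$. Then (6) and (9) give
$$\lambda_t-\ell_t(i)\le\frac{f_{t+1}(i)-f_t(i)}{\eta_j}+\eta_jr_t(i)^2+\sum_{k=1}^j\mu_t(G,k).$$
Take $G=G_s$ and $j=j_s$, average under $u_t$, and sum over $I_s=\{t_1,\dots,t_2\}$. Summation by parts, as in [13], shows that
$$\begin{aligned}\sum_{t\in I_s}\langle u_t,f_{t+1}-f_t\rangle&=\langle u_{t_2},f_{t_2+1}\rangle-\langle u_{t_1},f_{t_1}\rangle+\sum_{t=t_1+1}^{t_2}\langle u_{t-1}-u_t,f_t\rangle\\&\le\Lambda(V_s+1)\le2\Lambda V_s .\end{aligned}$$
Summing over $s$ and adding (8) proves the lemma. ∎

### A.2 Proofs of Theorems 2 and 4

Both theorems follow from one statement.

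**Proposition 8.** *Take a partition, groups and comparators as in Lemma 1. Let $J_s$ consist of the rounds between the previous interval with group $G_s$ and $I_s$, or of all rounds before $I_s$ if there is none. Let $n$ be the number of distinct singletons among the $G_s$. Then*
$$R_T\le37+2n\log K+\sum_s\Big(9\sqrt{\Lambda V_sQ_s}+12E^{G_s}_{\Lambda V_s}(I_s)+4E_\Lambda^{G_s}(J_s)\Big).$$

**Choice of rates.** Put $n_s=\lceil\Lambda V_s\rceil$, $E_s=E^{G_s}_{n_s}(I_s)$ and
$$\rho_s=\max\Big\{\sqrt{Q_s/(\Lambda V_s)},\ E_s/n_s,\ \theta_M\Big\}.$$
Since $\theta_M\le\rho_s\le\sqrt T\le\theta_{-M}$, some $j_s$ satisfies $\rho_s\le\theta_{j_s}\le2\rho_s$. For this index,
$$\frac{2\Lambda V_s}{\eta_{j_s}}+\eta_{j_s}Q_s=4\Lambda V_s\theta_{j_s}+\frac{Q_s}{2\theta_{j_s}}\le9\sqrt{\Lambda V_sQ_s}+8E_s+8\Lambda V_s\theta_M.\tag{10}$$
The last terms sum to at most 32, because $\sum_sV_s\le2T$, $\theta_M\le1/(KT^2)$ and $\Lambda\le2KT$.

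**Prices in one round.** Fix a group $G$ and drop it from the notation. Define
$$D_t(k)=\frac1{\eta_k}\log\frac1{c_t(k)}\in[0,2\theta_k\Lambda].$$
Step 4 gives $c_{t+1}(k)\ge x_t(k)(1-\eta_kh_k(b_t))$. Since $-\log(1-z)\le2z$ on $[0,1/2]$,
$$\mu_t(k)+D_{t+1}(k)-D_t(k)\le2h_k(b_t)\le2\theta_k\mathbf 1[b_t>\theta_k].\tag{11}$$

**Prices on one interval.** For an interval $I$, let $N_I(z)=|\{t\in I:b_t>z\}|$ and $\delta_I(k)=\sum_{t\in I}(D_{t+1}(k)-D_t(k))$. From (11), the inequality $\mu_t\ge0$ and the range of $D_t$,
$$\delta_I(k)\le2\theta_k\min\{N_I(\theta_k),\Lambda\}.\tag{12}$$

Suppose that $G_s=G$ and $k\le j_s$. Then $N_{I_s}(\theta_k)<n_s$, since otherwise $E_s>n_s\theta_k\ge n_s\rho_s\ge E_s$. Using (11) for $k\le j_s$ and (12) for $k>j_s$, we obtain, for every $k\in[M]$,
$$\mathbf 1[k\le j_s]\sum_{t\in I_s}\mu_t(k)+\delta_{I_s}(k)\le2\theta_k\min\{N_{I_s}(\theta_k),n_s\}.\tag{13}$$

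**Summation over scales.** The function $N_I$ is nonincreasing, and the intervals $(\theta_k/2,\theta_k]$ are disjoint. Hence, for every integer $a\ge1$,
$$\sum_{k=1}^M2\theta_k\min\{N_I(\theta_k),a\}\le4\int_0^\infty\min\{N_I(z),a\}\,dz=4E^G_a(I).\tag{14}$$

**Summation over time.** The intervals $J_s$ and $I_s$ with $G_s=G$ tile an initial segment of $[T]$. Sum (12) over these $J_s$ and (13) over these $I_s$. The increments of $D$ telescope, and its final value is nonnegative. By (14),
$$\sum_{s:G_s=G}\ \sum_{t\in I_s}\sum_{k=1}^{j_s}\mu_t(k)\le\sum_kD_1(k)+4\sum_{s:G_s=G}\big(E_s+E^G_\Lambda(J_s)\big).$$
The sum $\sum_kD_1(k)$ is zero for $G=[K]$ and at most $2\log K$ for a singleton. Add these bounds over the groups that are used, and combine them with (10) and Lemma 1. This proves the proposition.

For Theorem 2, take every $G_s=[K]$, so that $n=0$ and all $J_s$ are empty. For Theorem 4, take $G_s=\{i_s\}$. Then $V_s=1$, and (2) gives $E_s\le\sqrt{\Lambda Q_s}$. ∎

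### A.3 Proof of Theorem 5

The auxiliary experts combine shifted entropy [14] with the correction term and cancellation argument of [1].

**Construction.** Let $H=\lceil\log_2T\rceil$. Create one auxiliary expert for each pair
$$\eta\in\{2^{-4},\dots,2^{-4-H}\},\qquad\gamma\in\{1,2^{-1},\dots,2^{-H}\}.$$
It works on $Z=\Delta_K+(\gamma/K)\mathbf 1$ with the divergence $D(z,z')=\sum_id(z(i),z'(i))/\eta$. Starting from any $z'_1\in Z$, it computes
$$z_t=\arg\min_{z\in Z}\ \langle m_t,z\rangle+D(z,z'_t),\qquad z'_{t+1}=\arg\min_{z\in Z}\ \langle\ell_t+4\eta r_t^2,z\rangle+D(z,z'_t),$$
where squares are coordinatewise. It recommends $q_t=z_t-(\gamma/K)\mathbf 1\in\Delta_K$.

Algorithm 1 treats it as an expert with prediction $\langle m_t,q_t\rangle$ and loss $\langle\ell_t,q_t\rangle$, and spreads its weight according to $q_t$. Its error is an average of the original errors, so $b_t$ is unchanged. The pool now has $K'=K+(H+1)^2\ge6$ members. Below, $M$ and $\Lambda$ are defined from $K'$, so $M\ge H+3$ and $\Lambda=O(\log(KT))$.

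**Regret of an auxiliary expert.** Put $\bar u_t=u_t+(\gamma/K)\mathbf 1$ and $g_t=r_t+4\eta r_t^2$. The optimality conditions of the two steps give
$$\begin{aligned}\langle m_t,z_t-z'_{t+1}\rangle&\le D(z'_{t+1},z'_t)-D(z'_{t+1},z_t)-D(z_t,z'_t),\\ \langle m_t+g_t,z'_{t+1}-\bar u_t\rangle&\le D(\bar u_t,z'_t)-D(\bar u_t,z'_{t+1})-D(z'_{t+1},z'_t).\end{aligned}$$
Maximizing over the nonnegative orthant in place of $z'_{t+1}$ shows that
$$\langle g_t,z_t-z'_{t+1}\rangle-D(z'_{t+1},z_t)\le\sum_i\frac{z_t(i)}\eta\big(e^{-\eta g_t(i)}-1+\eta g_t(i)\big)\le2\eta\langle z_t,r_t^2\rangle .$$
Here we used $|g_t(i)|\le\frac54|r_t(i)|$ and $e^{-x}-1+x\le x^2$ for $|x|\le1$. Add these three inequalities. Since $z_t-\bar u_t=q_t-u_t$,
$$\langle\ell_t,q_t-u_t\rangle\le D(\bar u_t,z'_t)-D(\bar u_t,z'_{t+1})+4\eta\langle\bar u_t,r_t^2\rangle-2\eta\langle z_t,r_t^2\rangle .$$

All points of $Z$ have the same mass. The difference of divergences therefore equals $\langle\bar u_t,\phi_{t+1}-\phi_t\rangle/\eta$, where
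$$\phi_t(i)=\log(Kz'_t(i)/\gamma)\in[0,\log(1+K/\gamma)].$$
Sum by parts, using $\|\bar u_t\|_1\le2$, $z_t\ge q_t$ and $\langle\bar u_t,r_t^2\rangle\le\langle u_t,r_t^2\rangle+\gamma$. This yields
$$\sum_t\langle\ell_t,q_t-u_t\rangle\le\frac{2V\log(1+K/\gamma)}\eta+4\eta(Q+\gamma T)-2\eta\sum_t\langle q_t,r_t^2\rangle.\tag{15}$$

**Aggregation.** Since $M\ge H+3$, we have $\eta=\eta_j$ for some $-M\le j<0$, and this index pays no prices. Lemma 1 with one interval bounds the regret to this auxiliary expert by
$$5+\frac{2\Lambda}\eta+\eta\sum_t\langle q_t,r_t\rangle^2 .$$
By Jensen's inequality, the negative term in (15) cancels the last sum. Hence
$$R_T\le5+\frac{2\Lambda+2V\log(1+K/\gamma)}\eta+4\eta(Q+\gamma T).$$

Let $\gamma_0=\min\{1,(Q+V)/T\}\ge1/T$, and choose a grid value $\gamma\in[\gamma_0,2\gamma_0]$. Then $\gamma T\le2(Q+V)$ and $\log(1+K/\gamma)\le2\log(K+KT/(Q+V))$. It follows that $R_T=O(A/\eta+\eta Q)$.

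Since $A\ge1$ and $Q\le T$, the grid contains an $\eta$ within a factor of two of $\min\{1/16,\sqrt{A/Q}\}$, read as $1/16$ when $Q=0$. This choice gives $R_T=O(\sqrt{AQ}+A)$. ∎

### A.4 Proof of Theorem 6

In both parts we bound the expected regret on a random input. Some realization then attains the bound.

**Part (a).** Expert 1 has prediction and loss $1/2$. Every other expert has prediction 0 and independent losses uniform on $\{0,1\}$. Any learner has expected loss $T/2$.

Form $S$ disjoint blocks of length $B=\lfloor T/S\rfloor$. For a window length $n\le B$, divide each block into $\lfloor B/n\rfloor$ disjoint windows. A *candidate* is a window together with an expert other than 1, so each block has
$$N=(K-1)\lfloor B/n\rfloor$$
independent candidates. The comparator follows expert 1, except on at most one candidate per block. It has at most $2S$ switches.

First take
$$n=\min\Big\{B,\ \max\big\{1,\lfloor\tfrac12\log_2((K-1)B)\rfloor\big\}\Big\}.$$
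Because $B\ge\lfloor\log_2K\rfloor$ and $\Gamma\le\log(3KB)$, we have $n=\Omega(\Gamma)$. If $n\ge2$, then $N\ge4^n/(2n)\ge2^n$. If $n=1$, then $N\ge1$. In either case, a block contains a candidate with all losses zero with probability at least $1/2$. Following one such candidate in each block that has one keeps $Q_{[T]}=0$ and gives expected regret at least $Sn/4=\Omega(S\Gamma)$. This proves the claim when $Q\le S\Gamma$.

Now let $Q>S\Gamma$ and take $n=\lfloor Q/S\rfloor$. Since $\Gamma\ge\log3>1$, we have $\Gamma/2\le Q/(2S)\le n\le B$. Also $N\ge\max\{1,KT/(8Q)\}$, so $\Gamma\le\log(2KT/Q)\le\log(16N)$. Therefore
$$k:=\min\{n,\ 1+\lfloor\log_{11}N\rfloor\}=\Omega(\Gamma).$$

Split each window into $k$ parts of length at least $n/(2k)$. A sum $X$ of $a$ independent uniform signs has $\mathbb EX^4\le3a^2$. The Paley–Zygmund inequality and symmetry then give $\Pr[X\ge\sqrt a/2]\ge3/32>1/11$. Apply this to the signs $1-2\ell_t(i)$ on every part. With probability at least $11^{-k}$, a candidate beats expert 1 on its window by at least $\sqrt{nk/32}$.

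Since $N\,11^{-k}\ge1/11$, each block contains such a candidate with probability at least $1-e^{-1/11}$. Following one in each such block gives $Q_{[T]}\le Sn\le Q$ and expected regret $\Omega(S\sqrt{nk})=\Omega(\sqrt{SQ\Gamma})$. In the present case $\sqrt{SQ\Gamma}\ge S\Gamma$, so the claim follows.

**Part (b).** We use the classical halving construction, with $m_t=0$. Start each interval with $2^n$ surviving experts, where $n=\lfloor\log_2K\rfloor$. In each round counted in $B_s$, a uniformly random half of the survivors receives loss 0 and survives, and all other experts receive loss $\beta_t$. All losses in the remaining rounds are zero.

In a counted round, every expert has conditional expected loss at least $\beta_t/2$, and hence so does the learner. A final survivor has zero loss and zero error on the interval. ∎

### A.5 Proof of Theorem 7

In this proof, $w_t$ and $w'_t$ are the weights in (4). Put
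$$n=10M_0+1,\qquad\bar\eta=4\log(1/\varepsilon_0),\qquad\delta=1/(4\bar\eta).$$
For $t\le n$, let $m_t=(0,\frac12)$ and $\ell_t=(1,\frac12)$. For $t>n$, let $m_t=\ell_t$ alternate between $(\delta,0)$ and $(0,\delta)$. The comparator plays the better expert in every round. Then $Q_{[T]}=0$ and $\sum_tb_t=n$, so Theorem 2 bounds the regret of Algorithm 1 by $37+12n=O(\log T)$.

**All rates of at least $\bar\eta$ are excluded.** The errors are nonnegative, so penalties never decrease. Suppose that a layer $j^\circ$ with $\eta(j^\circ)\ge\bar\eta$ is active in round $n+1$, and hence in all earlier rounds. Its initial weights are $\Omega(T^{-2})$, so for large $T$ its weights $w'_t(i,j^\circ)$ always lie in $[\varepsilon_0,1]$.

Apply the first line of (4) to $(1,j^\circ)$ and the second to $(2,j^\circ)$. For every $t\le n$ and every interval $I\subseteq[n]$, we obtain
$$\nu_t\le\tfrac14,\qquad\sum_{\tau\in I}\big(\nu'_\tau-\tfrac12\big)\le\tfrac14 .$$

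Consider a layer with $\eta(j)\le1$. All losses up to round $n$ are at least $1/2$, so unrolling (4) gives
$$w'_t(i,j)\le e^{1/4}\max\{\varepsilon_0,w'_1(i,j)\},\qquad w_t(i,j)\le e^{1/2}\max\{\varepsilon_0,w'_1(i,j)\}.$$
These layers, together with the inactive ones, therefore carry mass $O(T^{-2})$.

On a layer with $\eta(j)>1$, we have $w_t(2,j)\le\varepsilon_0+e^{-1/4}w'_t(2,j)$. Consequently, in every round $t\le n$, expert 1 holds mass at least
$$1-e^{-1/4}-O(T^{-2})\ge1/5$$
on active layers with $\eta(j)>1$. All of this mass is added to the penalties (3). A layer collects at most 2 during its active rounds, so $n/5\le2M_0$. This contradicts the choice of $n$.

**The remaining rates lag.** For $t>n$, we have $r_t=0$. Hence the active set is fixed and $w'_{t+1}=w_t$. Moreover $\nu_{t+1}\le\delta$, since otherwise every active weight would strictly increase.

Active rates are below $\bar\eta$, so $w_{t+1}(i,j)\le e^{1/4}w_t(i,j)$. The total active mass is constant, and thus $p_{t+1}(i)\le e^{1/4}p_t(i)$. If $i$ is the worse expert in round $t$, the regret in rounds $t$ and $t+1$ is
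$$\delta\big(p_t(i)+1-p_{t+1}(i)\big)\ge(2-e^{1/4})\,\delta>0.7\,\delta .$$
No round has negative regret. Summing over disjoint pairs of rounds gives $R_T=\Omega(\delta T)=\Omega(T/\log T)$. ∎

### A.6 Details for Remark 1

Add virtual experts $(\star,i,j)$ with the rates $\eta(j)$ of [2] and initial weight $\varepsilon$. They load no budget. In Step 3, they use
$$\bar r=r_t(i)\,\mathbf 1[32\eta(j)|r_t(i)|\le1]$$
in place of the clipped error. Delete layer $(\star,j)$ once its penalty (3), computed from the weights $w_t(\star,i,j)$, exceeds 1.

Deletion only decreases $\Phi$, and $\Sigma$ grows by at most $16KT$. The right-hand side of (7) gains exactly the penalty increments of round $t$. Each final penalty is at most 2, so (8) gains $O(\log T)$. The rest of the argument is unchanged for the original virtual experts, so Theorems 2 and 4 hold up to this term.

For the new virtual experts, $\bar r+\eta(j)\bar r^2\le r_t(i)+32\eta(j)r_t(i)^2$ replaces the last step of (9). If $V_s=1$ and layer $(\star,j)$ is present throughout $I_s$, that interval contributes at most $2\Lambda/\eta(j)+32\eta(j)Q_s$. When every interval has such a layer with $\eta(j)=\Theta(\sqrt{\Lambda/Q_s})$, we obtain
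$$R_T=O\Big(\log T+\sum_s\sqrt{Q_s\log(KT)}\Big).\qquad∎$$
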